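# Edge-of-Stability Convergence in the Minimalist Example Fails Beyond Rank One

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Wang, Wang, Zhou and Ge (2023) proved that gradient descent on a degree-4, rank-1 factorization of the identity, started beyond the stability threshold, converges to a minimum with sharpness $2/\eta-O(\eta)$. We show that this theorem does not extend to higher rank. With the same initial scales and random orthogonal factors of rank at least three, gradient descent diverges with probability tending to one as $\eta\to0$. At rank two the limiting probability is at least $1/2$. The divergence survives Gaussian perturbations of the initialization, and it also occurs in ordinary four-layer linear networks. For rotational initializations of rank two, we find exactly how much excess sharpness training can absorb near a minimum: $\sqrt{8(1-\ln2)}\approx1.567$, compared with order $1/\eta$ at rank one.

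## 1 Introduction

Gradient descent (GD) with step size $\eta$ is unstable near a minimum whose sharpness, the largest Hessian eigenvalue, exceeds $2/\eta$. Neural networks nevertheless train at this threshold, a regime that Cohen et al. (2021) named the edge of stability (EoS).

Zhu et al. (2023) explained this behavior with the objective $\frac14(1-x^2y^2)^2$. A cubic term in the two-step update keeps the oscillation bounded, and the oscillation slowly reduces the sharpness. Training can therefore absorb an excess sharpness of order $1/\eta$, and it ends within $20\eta/3$ of $2/\eta$ for a whole region of initializations. They call this *sharpness concentration*. Their Theorem 3.2 extends it to the rank-1 problem $\frac14\|I-xy^\top xy^\top\|_F^2$.

One might expect rank $r$ to behave like $r$ copies of the scalar model, as it does for diagonal factors. However, a matrix can also oscillate by rotating back and forth. We show that the stabilizing term vanishes in this direction, and that the rotation then destroys the convergence.

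### 1.1 Our Results

We study
$$\mathcal L(X,Y)=\tfrac14\|I_d-XY^\top XY^\top\|_F^2,\qquad X,Y\in\mathbb R^{d\times r}.$$

**Theorem 1.1 (Divergence, Informal).** *Let $X_0,Y_0$ be scaled random orthonormal frames of a common subspace, possibly with small noise. Use scales at which rank one converges. As $\eta\to0$, GD diverges with probability tending to $1$ if $r\ge3$, and with probability at least $\frac12-o(1)$ if $r=2$.*

For $r=d$ this is independent orthogonal initialization. For every $d\ge r\ge2$, independent spherical columns also diverge with probability bounded away from zero (Corollary 3.2). Weight sharing is not the cause (Corollary 3.3).

**Theorem 1.2 (Exact Threshold, Informal).** *At rank two, slightly rotate one factor of an isotropic minimum with sharpness $2/\eta+\gamma$. If $0\le\gamma<\sqrt{8(1-\ln2)}$, GD converges to sharpness about $2/\eta-\gamma$. For larger $\gamma$, the loss reaches order $\eta^{-2}$.*

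So sharpness concentration fails even when training survives.

### 1.2 Related Works

The closest result is Theorem 3.2 of Zhu et al. (2023). Kreisler et al. (2023) treated scalar networks of any depth. Song and Yun (2023) and Gan (2026a) analyzed losses $\ell(xy)$ through bifurcation diagrams, and Gan's formula gives the final gap $\eta/2+O(\eta^{5/3})$ for the scalar example. Like these works, we begin by freezing the slow variable.

For matrix factorization, Chen and Bruna (2023) and Ghosh et al. (2025) studied period-two oscillations beyond the threshold. MacDonald et al. (2025) and MacDonald and Vidal (2026) proved local convergence theorems near the flattest minima. Gan (2026b) proved local convergence at the threshold, assuming a simple top eigenvalue and a positive first Lyapunov coefficient. In our example the top eigenvalue is repeated or nearly so. Berthier (2026) treats repeated eigenvalues by formal expansions. We know of no earlier divergence result for the higher-rank model.

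Decoupling orthogonally initialized networks into scalar modes goes back to Saxe et al. (2014). Our modes are complex. The energy in Section 3.3 is an analogue of the degree-2 ellipses of Zhu et al. and of the potential of Damian et al. (2023). To handle perturbations we borrow the escape-rate function from complex dynamics (Hubbard and Papadopol, 1994).

## 2 Preliminaries and Notations

Primes denote GD steps, and $\|\cdot\|$ is the operator norm. GD *diverges* if $\|X_t\|+\|Y_t\|\to\infty$.

### 2.1 Gradient Descent on the Rank-$r$ Model

Put $A=\sqrt\eta\,X$, $B=Y/\sqrt\eta$ and $W=AB^\top$. GD becomes
$$A'=A-\eta^2GB,\qquad B'=B-G^\top A,\qquad G=\tfrac12\big((W^2-I)W^\top+W^\top(W^2-I)\big).\tag{1}$$
This map is polynomial in $(A,B,\eta)$. At $\eta=0$ we call it the *frozen map*.

### 2.2 Complex Reparameterization

Let $d=r=2$ and identify $p+iq$ with $\left(\begin{smallmatrix}p&-q\\q&p\end{smallmatrix}\right)$. Suppose $A=u$ and $B^\top=v$ are complex numbers, and write
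$$\zeta=uv=p+iq,\quad \rho=|\zeta|^2,\quad \omega=\rho-\bar\zeta/\zeta,\quad \alpha=|u|^2,\quad\beta=\eta^2|v|^2.$$
Then $G=\omega\zeta$ and $|\omega|=|\zeta^2-1|$, and (1) reads
$$u'=u(1-\beta\omega),\qquad v'=v(1-\alpha\omega).\tag{2}$$
Set $s=\alpha+\beta=\eta(\|X\|^2+\|Y\|^2)$ and $m=s\rho-1$. Since $\alpha\beta=\eta^2\rho$,
$$\zeta'=(s-m)p-i(s+m)q+\eta^2G^2\bar\zeta,\qquad s'=s+\eta^2\rho\,(s|\omega|^2-4\operatorname{Re}\omega).\tag{3}$$
The loss is $\frac12|\zeta^2-1|^2$. At a minimum $\zeta=\pm1$ its second-order part is $\|\delta X\,Y^\top+X\,\delta Y^\top\|_F^2$, so the sharpness there is $2s/\eta$. Real $u,v$ recover the scalar example.

This reduction applies at every rank. The map (1) commutes with $(A,B)\mapsto(O_1AO_2,O_1BO_2)$ for orthogonal $O_1,O_2$. Let $U\in\mathbb R^{d\times r}$ have orthonormal columns, let $Q\in O(r)$, and consider
$$\Theta_0=(A_0,B_0)=\Big(\sqrt{\bar s}\,U,\ \tfrac1{2\sqrt{\bar s}}\,UQ\Big).\tag{4}$$
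We may assume $U=\binom{I_r}{0}$ and that $Q$ is in real canonical form. The last $d-r$ rows then stay zero, and the blocks evolve independently. Each eigenvalue pair $e^{\pm i\phi}$ of $Q$ gives a copy of (2) with $\zeta_0=\frac12e^{i\phi}$. Each eigenvalue $\pm1$ gives a real copy.

## 3 Dynamics of Gradient Descent Beyond Rank One

### 3.1 The Frozen Update

Let $\theta\in[0,\pi/2]$ be the angle between $\zeta$ and the real axis. Put $c=\cos2\theta$ and $H=2|pq|=\rho\sin2\theta$. Under the frozen map, $s$ is constant and
$$p'=(s-m)p,\qquad q'=-(s+m)q,\qquad H'=|s^2-m^2|\,H,\tag{5}$$
$$m'=F(m,c):=(1+m)(s^2+m^2-2smc)-1,\qquad c'=c-\frac{2sm(1-c^2)}{s^2+m^2-2smc}.\tag{6}$$
At the threshold $s=1$, every point of the unit circle is sent to its conjugate. Rotations of every amplitude are thus period-two orbits, and nothing selects a small amplitude. When $s>1$, the amplitude grows along this circle.

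We work with initializations in
$$\mathcal D=\{\zeta:\ |\zeta|\le1.1,\ |q|\le\tfrac12,\ 0<H\le\tfrac14\}.$$
This set contains every point of modulus $\frac12$ off the two axes, and every nonreal point near $\pm1$.

### 3.2 Divergence Beyond the Edge of Stability

Fix $\bar s\in(1,1.001]$, and let $\delta_x=\sqrt{\bar s/\eta}$ and $\delta_y=1/(2\delta_x)$. For small $\eta$, these scales satisfy the hypotheses of the rank-1 theorem of Zhu et al. whenever $\sqrt{\bar s}-1\in(K^{-2}/80,K^{-2}/8)$, where $K>512$ is their constant.

**Theorem 3.1 (Divergence).** *Fix $d\ge r\ge2$ and $U\in\mathbb R^{d\times r}$ with orthonormal columns. Let $Q$ be Haar distributed on $O(r)$, and let $N_1,N_2$ be standard Gaussian matrices, all independent. Initialize*
$$X_0=\delta_x(U+\sigma N_1),\qquad Y_0=\delta_y(UQ+\sigma N_2),\qquad \sigma\ge0.$$
*As $(\eta,\sigma)\to(0,0)$ in any manner, the probability that GD diverges tends to $1$ if $r\ge3$. It is at least $\frac12-o(1)$ if $r=2$.*

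**Corollary 3.2 (Independent Factors).** *Fix $d\ge r\ge2$. Let $X_0/\delta_x$ and $Y_0/\delta_y$ be independent uniform orthonormal frames, or let all their columns be independent uniform unit vectors. Then $\liminf_{\eta\to0}\Pr[\text{GD diverges}]>0$.*

**Corollary 3.3 (Four-Layer Linear Networks).** *Run GD on $\frac12\|I_d-W_1W_2W_3W_4\|_F^2$ from independent Haar orthogonal matrices scaled by $\delta_x,\delta_y,\delta_x,\delta_y$. As $\eta\to0$, the weights diverge with probability tending to $1$ if $d\ge3$, and with probability at least $\frac12-o(1)$ if $d=2$.*

The complete proofs are in Appendices A and B. They have three phases.

- **Phase I (Approach to the circle).** A nonreal block of the frozen map enters a thin band around the unit circle (Lemma A.2).
- **Phase II (Drift along the circle).** Its angle grows until the orbit enters a trapping region, from which it escapes (Lemma A.3).
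- **Phase III (Escape).** Once $|\zeta|^2$ passes $1/\eta$, the frozen approximation fails, and we follow the true orbit. The escape rate is subharmonic in the initialization and nearly maximal at $\Theta_0$. This forces it to be positive at most nearby real points (Lemmas B.1 and B.2).

### 3.3 The Exact Threshold at Rank Two

Now let the excess sharpness $\Gamma=2(s-1)/\eta$ be of order one. At $s=1$, the frozen orbit of any $\zeta_0\in\mathcal D$ approaches the unit circle at an angle $\theta_*(\zeta_0)\in(0,\frac12\arcsin H_0]$ (Lemma A.5). On the time scale $\tau=\eta t$, the true orbit then follows
$$\frac{d\Gamma}{d\tau}=-8\sin^2\theta,\qquad \frac{d}{d\tau}\log\sin2\theta=\Gamma.\tag{7}$$
This system conserves $\Gamma^2+\Phi(\theta)$, where $\Phi(\theta)=16(\sin^2\theta+\log\cos\theta)$. The function $\Phi$ increases on $[0,\pi/4]$, and the circle stops attracting at $\theta=\pi/4$. Define
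$$\gamma_*=\sqrt{\Phi(\pi/4)}=\sqrt{8(1-\ln2)}.$$

**Theorem 3.4 (Exact Threshold).** *Let $d=r=2$. Fix $\zeta_0\in\mathcal D$ and $\gamma\ge0$, and put $E=\gamma^2+\Phi(\theta_*(\zeta_0))$. Let $X_0,Y_0$ be scaled rotations with $X_0Y_0^\top=\zeta_0$ and $2(\|X_0\|^2+\|Y_0\|^2)=2/\eta+\gamma$. For all sufficiently small $\eta$:*

1. *If $E<\gamma_*^2$, GD converges to a global minimum with sharpness $2/\eta-\sqrt E+o(1)$.*
2. *If $E>\gamma_*^2$, the loss exceeds $\eta^{-2}/10$ at some step.*

The second case holds for all $\zeta_0\in\mathcal D$ when $\gamma\ge\gamma_*$. Since $\theta_*\to0$ as $\zeta_0\to1$, no smaller constant has this property. The proof is in Appendix C.

## 4 Differences in Rank-1 and Higher Rank Models

A local expansion gives the intuition. Near $\zeta=1$, put $R=\rho-1$ and $\hat R=R+R^2/2$. The leading terms of the update are
$$\hat R'\approx-\hat R\,(1+\eta\Gamma-2R^2-4q^2),\qquad H'\approx H\,(1+\eta\Gamma-R^2).$$
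At rank one $q=0$, and the oscillation saturates at $R^2=\eta\Gamma/2$. This is the parabola of Zhu et al.

On that parabola, $H$ still grows at rate $\eta\Gamma/2$. As it grows, the term $-4q^2$ suppresses the radial oscillation, and no term limits $H$ itself. The degree-4 model then behaves like their degree-2 model, whose elliptical trajectories reflect the sharpness about $2/\eta$. Here the reflection can be completed only if the angle stays below $\pi/4$.

## 5 Discussion and Conclusion

The convergence of the minimalist example depends on its width as well as its depth. A second column permits a rotation that the cubic term does not control.

Two questions remain open. First, the probability in Corollary 3.2 depends on $d$, and we have not determined its behavior for fixed $r$ as $d\to\infty$. Second, our initial factors have equal or nearly equal singular values. We do not know how large a spectral gap is needed to restore sharpness concentration.

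## A Theoretical Analysis of the Frozen Map

### A.1 Preliminaries

Throughout, $s\in[1,1.001]$, $\mu=\sqrt{s^2-1}<0.045$ and $J=[-0.3,0.25]$. Define
$$f(m)=F(m,1)=(1+m)(s-m)^2-1,$$
$$h(m)=F(m,\tfrac12)=m^3+(s-1)(1+m)(s+1-m).$$
Then
$$m'=h(m)+s(1-2c)\,m(1+m).\tag{8}$$
In particular $m'\ge f(m)$ when $m\ge0$, and $m'\le f(m)$ when $m\le0$.

**Lemma A.1.**

1. *$f<0.19$ on $[-1,s]$, $f$ decreases on $J$, and $f(J)\subset J$.*
2. *$f(f(m))<m$ whenever $m>0$ and $\mu\le m\le\frac14$.*
3. *If $s>1$, then $f(m)+m>0$ on $[0,\mu]$, and $f(-\mu)<\mu$.*
4. *For $m\ge0$ we have $\mu^2\le h(m)\le m^3+(1+m)\mu^2$. For $-1\le m\le0$ we have $h(m)\ge m^3+(1+m)\mu^2$.*

*Proof.* (1) The derivative of $f$ is $(s-m)(s-2-3m)$. The maximum is $4(1+s)^3/27-1<0.19$, and $f(\frac14)>-0.3$.

(2) Suppose $f(f(m))=m$ with $0<m\le\frac14$, and put $k=s-m$. Then $k\,(s-f(m))=1$, so $1+s-1/k=k^2(1+s-k)$. Hence $k=1$ or $k+1/k=1+s$. These give $m=s-1$ or $m^2=(s-1)(1+m)$, and both imply $m<\mu$. So $f(f(m))-m$ has no zero in the stated range. It is negative at $m=\frac14$ by (1).

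(3) Both claims follow from
$$f(m)+m=(1+m)\mu^2\Big(1-\frac{2m}{s+1}\Big)-(1-m)m^2.$$

(4) We have $h(m)-\mu^2=m\big(m^2-(s-1)m+s(s-1)\big)$, and the quadratic factor is nonnegative. The other two bounds follow from the definition of $h$. ∎

### A.2 Phase I: Approach to the Circle

**Lemma A.2.** *Let $\zeta_0\in\mathcal D$. If $s>1$, the orbit reaches a point with $0\le m\le\mu$ and $pq\ne0$. If $s=1$, then $m_t\to0$ and eventually $c_t\ge0.9$.*

*Proof.* Follow the orbit up to the first time that $|m|\le\mu$. As long as $m\le\frac14$, (5) shows that $p,q$ stay nonzero and $H$ does not increase.

While $m<-0.3$, the value $|p|$ grows by a factor of at least $1.3$, $|q|$ shrinks, and $m'<0.19$. So $m$ enters $J$ with $q^2\le\frac14$.

In $J$ we have $\rho>0.69$. Thus $c>0$ on entry, and $H\le\frac14$ gives $|c|\ge0.9$. If $c\ge0.9$ then $|q/p|<\frac14$. One step multiplies this ratio by at most $\frac53$, so $c'>0$. Hence $c\ge0.9$ while $m$ remains in $J$. By (8) and Lemma A.1(4),
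$$f(m)\le m'\le m^3+(1+m)\mu^2-0.8m<0\qquad(\mu<m\le\tfrac14),$$
$$0<m^3+0.56|m|\le m'\le f(m)\qquad(-0.3\le m<0).$$
Therefore $m$ stays in $J$ and alternates in sign. Its positive values satisfy $m''\le f(f(m))$.

If $|m|\le\mu$ never occurs, the positive values decrease to a limit $\ell\ge\mu$ with $f(f(\ell))\ge\ell$. Lemma A.1(2) forces $\ell=\mu=0$. Then $s=1$ and $m_t\to0$.

Suppose instead that $|m|\le\mu$ occurs. If $s=1$, then $m=0$ and $c$ is constant from then on. If $s>1$ and $m<0$, then $0<m'\le f(-\mu)<\mu$. ∎

### A.3 Phase II: Drift Along the Circle

**Lemma A.3.** *If $s>1$ and $\zeta_0\in\mathcal D$, then $\rho_t\to\infty$.*

*Proof.* We first show that the orbit enters $\mathcal T=\{m\ge0,\ c\le\frac12\}$. Suppose it does not. Call a time *good* if $0\le m\le\mu$. Lemma A.2 supplies one. At a good time $c>\frac12$, so
$$-m<f(m)\le m'\le h(m)\le\mu.$$

If $m'\ge0$, the next time is good. Suppose $m'<0$. Then $m''\le f(-\mu)<\mu$, and we claim that $m''>0$. We have $h(m')\ge\mu^2-2\mu^3$, which settles the case $c'\ge\frac12$. If $c'<\frac12$, then (6) gives $c-c'\le2.2\mu$, so
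$$(2c-1)(1-2c')\le(c-c')^2\le5\mu^2.$$
Also $|m'|\le s(2c-1)\mu(1+\mu)$ by (8). Applying (8) again gives
$$m''\ge\mu^2-2\mu^3-5s^2(1+\mu)\mu^3>0.$$
So every good time is followed by another within two steps.

Each step adds $\log\frac{s+m}{s-m}$ to $\log|q/p|$. This function of $m$ is odd and has derivative at least $1$. One step from a good time therefore adds a nonnegative amount, and two steps add at least
$$m+m'\ge\min_{x\in[0,\mu]}(f(x)+x)>0.$$
Whether negative values of $m$ occur finitely or infinitely often, $|q/p|\to\infty$ along good times. This contradicts $c>\frac12$.

In $\mathcal T$ we have $m'\ge h(m)\ge\mu^2$ and $c'\le c$, so the orbit stays there. If $m$ were bounded, (6) would decrease $c$ by a fixed amount per step until $c\le0$. After that, (8) would give $m'\ge m+\mu^2$, a contradiction. So $m$ is unbounded. Since $h(m)\ge2m$ for $m\ge2$, it tends to infinity. ∎

### A.4 Escape Rate and Landing Angle

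**Lemma A.4.** *Let $s>1$ and $\zeta_0=\frac12e^{i\phi}$ with $\phi\notin\frac\pi2\mathbb Z$. There is $g(\phi)>0$ such that $\log(s\rho_t)=3^tg(\phi)+o(1)$. Every level set of $g$ is countable.*

*Proof.* Put $n=s\rho$. For complex $(n,c)$ with $|c|\le3$ and $|n|$ large, (6) gives
$$n'=n^3(1+O(1/|n|)),\qquad c'=c+O(1/|n|).$$
By Lemma A.3, for large $T$ the series
$$g=3^{-T}\log n_T+\sum_{t\ge T}3^{-t-1}\log(n_{t+1}/n_t^3)$$
converges uniformly on a complex neighborhood of a given $\phi$. This proves the expansion, and shows that $g$ is positive and real analytic.

Real iterates satisfy $n'+3\le(n+3)^3$, so $g\le3^{-T}\log(n_T+3)$ for every $T$. At $\phi=0$, Lemma A.1(1) gives $n_T\le\frac54$ for all $T$. Hence $g(\phi)\to0$ as $\phi\to0$. Thus $g$ is nonconstant on $(0,\pi/2)$, and its level sets there are countable. The other quadrants are symmetric. ∎

**Lemma A.5.** *If $s=1$ and $\zeta_0\in\mathcal D$, then $\theta_t\to\theta_*\in(0,\frac12\arcsin H_0]$.*

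*Proof.* We have $H_t=H_0\prod_{j<t}(1-m_j^2)$, with positive factors. By Lemma A.2, it suffices to exclude $H_t\to0$. In that case $\sum m_t^2=\infty$, so no $m_t$ vanishes. Since $1-c=(\frac12+o(1))H^2$, equation (6) gives
$$m'=-m\big(1+m-m^2-(1+o(1))H^2\big).$$
Over two steps,
$$\log|m''/m|=-4m^2-2H^2+o(m^2+H^2),\qquad \log(H''/H)=-2m^2+o(m^2).$$
Thus $k=m^2/H^2$ eventually satisfies $k''\le ke^{-2H^2}\le k-m^2$. Summing gives $\sum m_t^2<\infty$, a contradiction. ∎

## B Proof of Theorem 3.1 and its Corollaries

In this appendix, $C$ denotes absolute constants.

### B.1 Phase III: Escape

Extend (1) to complex matrices, keeping transposes without conjugation. We still have $\|G\|\le\|W\|+\|W\|^3$. So for $\eta\le1$, the quantity $M_t=\max(1,\|A_t\|,\|B_t\|)$ satisfies $M_{t+1}\le3M_t^7$. Therefore
$$\Psi(A_0,B_0)=\lim_{t\to\infty}7^{-t}\log(3^{1/6}M_t)\ge0$$
is a decreasing limit. Along any holomorphic curve of initializations each term is subharmonic, and hence so is $\Psi$. If $\Psi>0$, GD diverges.

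**Lemma B.1.** *Let $\psi$ be subharmonic on $\{|z|<3\}$, with $\psi(0)>0$ and $\psi\le(1+\varepsilon)\psi(0)$. Then $\{x\in[0,1]:\psi(x)\le0\}$ has length at most $C\varepsilon$.*

*Proof.* The function $\chi=(1+\varepsilon)\psi(0)-\psi$ is nonnegative and superharmonic. By the Riesz decomposition (Ransford, 1995), it is a nonnegative harmonic function plus an integral of the Green functions
$$k_w(z)=\log\left|\frac{9-z\bar w}{3(z-w)}\right|$$
against a positive measure.

For each of these functions, the integral over $[0,1]$ is at most $C$ times the value at $0$. For the harmonic part, and for $|w|>2$, this is Harnack's inequality. For $|w|\le2$, the integral is uniformly bounded and $k_w(0)\ge\log\frac32$. Thus $\int_0^1\chi\le C\varepsilon\psi(0)$, and Markov's inequality finishes the proof. ∎

Write $\Lambda=\log(1/\eta)=3^nb_\eta$ with $n\in\mathbb Z$ and $b_\eta\in[1,3)$. Every sequence $\eta\to0$ has a subsequence along which $b_\eta$ converges. It suffices to prove our results along such a subsequence, with limit $b$.

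Call $Q$ *regular* if it has a rotation block, none of its angles is $\pi/2$, and the largest rate $g$ among its rotation blocks is not in $b\cdot3^{\mathbb Z}$. The nonreal eigenangles of a Haar orthogonal matrix have a density, by the Weyl integration formula. A rotation block exists almost surely if $r\ge3$, and with probability $\frac12$ if $r=2$. By Lemma A.4, $Q$ is regular with these same probabilities.

**Lemma B.2.** *Let $Q$ be regular and $\varepsilon>0$. The point $\Theta_0$ in (4) has a complex neighborhood $\Omega$ such that, for all small $\eta$ in the subsequence,*
$$\Psi(\Theta_0)>0\qquad\text{and}\qquad\sup_\Omega\Psi\le(1+\varepsilon)\Psi(\Theta_0).$$

*Proof.* Choose $j\in\mathbb Z$ with $3^{j-1}g<b<3^jg$, and put $t_*=n+j$. For some fixed $\nu\in(0,\frac12)$ and all small $\eta$,
$$3^{t_*-1}g\le(1-2\nu)\Lambda,\qquad 3^{t_*}g\ge(1+2\nu)\Lambda.\tag{9}$$
Let $(u_t,v_t)$ be a block of rate $g$ in the orbit of $\Theta_0$. Let $(A_t,B_t)$ be any orbit starting in $\Omega$.

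Fix a large $T$. Real blocks of the frozen orbit are bounded. By Lemma A.4 and continuity, we can therefore choose $\Omega$ so that for small $\eta$:

- $\|A_T\|$ and $|u_T|$ lie in $[0.95,1.05]$;
- $\log\|B_T\|^2$ and $\log|v_T|^2$ are within $1$ of $3^Tg$.

*Before time $t_*$.* Put $P=\max(1,\|B\|)$. While $\|A\|\le1.1$, we have $P'\le CP^3$ and $\|A'-A\|\le C\eta^2P^4$. While $|u|\ge0.9$ and $|v|\ge10$, equation (2) gives $|v'|\ge|v|^3/2$. By induction, for $T\le t\le t_*$,
$$\log P_t^2\le3^tg+C3^{t-T},\qquad \log|v_t|^2\ge3^tg-C3^{t-T}.\tag{10}$$
To close the induction, take $T$ so large that $C3^{-T}\le\nu g/2$. Then (9) and (10) give $\eta^2P_t^4\le\eta^{2\nu}$ for $t<t_*$. Since $t_*=O(\log\Lambda)$, the matrix $A_t$ moves by $o(1)$ in total. This includes the orbit of $\Theta_0$, so $u_t$ also moves by $o(1)$.

*After time $t_*$.* By (9) and (10), $|v_{t_*}|^2\ge\eta^{-1-\nu}$. So at time $t_*$ we have $\rho\ge1/\eta$ and
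$$\min(\rho,\ \alpha\rho,\ \beta\rho)\ge10.\tag{11}$$
Under (11), equation (2) gives $|u'|\ge0.8\beta\rho|u|$ and $|v'|\ge0.8\alpha\rho|v|$. Thus (11) persists, and $\eta^{2/3}\rho'\ge0.4(\eta^{2/3}\rho)^7$. Since $\max(|u|,|v|)\ge\rho^{1/4}$,
$$\Psi(\Theta_0)\ge\Psi_*:=\liminf_t7^{-t}\log\max(|u_t|,|v_t|)\ge7^{-t_*}\Lambda/13.$$

Now let $D=\max(1,\|A\|/|u|,\|B\|/|v|)$. Under (11),
$$\|A'\|\le D^7|u|(1+\beta+\beta\rho)\le1.5D^7|u'|,$$
and likewise $\|B'\|\le1.5D^7|v'|$. Hence $D'\le1.5D^7$. By (9) and (10), $\log D_{t_*}\le C3^{-T}\Lambda/g$. It follows that on $\Omega$,
$$\Psi\le\Psi_*+7^{-t_*}\big(C3^{-T}\Lambda/g+1\big).$$
This is at most $(1+\varepsilon)\Psi_*$ when $T$ is large and $\eta$ is small. ∎

The rank-1 theorem of Zhu et al. multiplies $y$ by $1+2/K$ once, after at least order $\Lambda$ steps. This cannot rescue the orbit of $\Theta_0$: condition (11) holds after $O(\log\Lambda)$ steps, and enlarging $v$ preserves it.

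### B.2 Completing the Proofs

*Proof of Theorem 3.1.* Fix a regular $Q$ and $\varepsilon>0$. Let $\Theta(w)$, $w\in\mathbb R^k$, be a family of initializations that is real analytic near $0$, with $\Theta(0)=\Theta_0$. Choose $\delta>0$ so that its complex extension maps $\{|w|\le3\delta\}$ into $\Omega$.

For each real unit vector $e$ and each $\delta'\le\delta$, apply Lemma B.1 to $z\mapsto\Psi(\Theta(z\delta'e))$. Integrating in polar coordinates gives, for all small $\eta$,
$$\frac{\operatorname{vol}\{|w|\le\delta':\ \text{GD from }\Theta(w)\text{ does not diverge}\}}{\operatorname{vol}\{|w|\le\delta'\}}\le Ck\varepsilon\quad\text{for every }\delta'\le\delta.\tag{12}$$

Apply this to the affine family with $w=\sigma(N_1,N_2)$. In the coordinates $(A,B)$ this family does not depend on $\eta$. A spherical Gaussian is a mixture of uniform laws on centered balls, and their radii tend to $0$ in probability as $\sigma\to0$. Since $\varepsilon$ is arbitrary, the probability of divergence given $Q$ tends to $1$. The case $\sigma=0$ follows from $\Psi(\Theta_0)>0$. Fatou's lemma over $Q$ completes the proof. ∎

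*Proof of Corollary 3.2.* In the coordinates $(A,B)$, each law is independent of $\eta$. It has a smooth positive density on a real analytic manifold containing all the points (4). Choose a regular $Q$ and apply (12) to an analytic chart at $\Theta_0$, with $Ck\varepsilon<\frac12$. The divergence probability is then bounded below along the subsequence. Hence it cannot tend to zero along any sequence $\eta\to0$. ∎

*Proof of Corollary 3.3.* GD commutes with $W_i\mapsto O_{i-1}^\top W_iO_i$ for orthogonal matrices with $O_0=O_4$. Such a map relates any two quadruples of orthogonal matrices whose products are orthogonally conjugate. The product of our four orthogonal factors is Haar distributed.

We may therefore assume that all layers are block diagonal. On a block where the product rotates by $\phi$, we may take $W_1=W_3=\delta_x$ and $W_2=W_4=\delta_ye^{i\phi/2}$. The equalities $W_1=W_3$ and $W_2=W_4$ persist on this block, which follows (2) with $\zeta_0=\frac12e^{i\phi/2}$. By Lemma B.2 with $d=r=2$, for almost every $\phi$ the block diverges for all small $\eta$ in the subsequence. Fatou's lemma applies as before. ∎

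## C Proof of Theorem 3.4

By (3), the true dynamics satisfy (5) and (6) up to $O(\eta^2)$ whenever $s,\rho,1/\rho$ and $1/\rho'$ are bounded. Constants below may depend on $\gamma$ and $\zeta_0$.

### C.1 Following the Differential Equation

Let $(\theta(\tau),\Gamma(\tau))$ solve (7) from $(\theta_*,\gamma)$. Fix $\tau_1>0$ such that $\theta(\tau)\in(0,\pi/4)$ on $[0,\tau_1]$. We claim that as $\eta\to0$, at time $t=\lfloor\tau_1/\eta\rfloor$,
$$(\theta_t,\Gamma_t)\to(\theta(\tau_1),\Gamma(\tau_1))\qquad\text{and}\qquad m_t=O(\eta).\tag{13}$$

Choose a compact subinterval of $(0,\pi/4)$ whose interior contains $\theta([0,\tau_1])$. On it, $|1-2c|$ is bounded below $1$. For bounded $\Gamma$ and small $m$, equations (3), (5) and (6) give
$$m'=(1-2c)m+\eta\Gamma+O(m^2+\eta^2),\tag{14}$$
$$\log H'=\log H+\eta\Gamma+O(m^2+\eta^2),$$
$$\Gamma'=\Gamma-8\eta\sin^2\theta+O(\eta|m|+\eta^2).$$
Also $\sin2\theta=H+O(|m|+\eta)$.

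Given a small $\delta>0$, Lemmas A.2 and A.5 and continuity supply a fixed time $T$ with $|m_T|,|\theta_T-\theta_*|\le\delta$ and $\Gamma_T=\gamma+O(\eta)$. While $\theta_t$ stays in the chosen interval and $|\Gamma_t|\le\sqrt E+1$, equation (14) gives
$$|m_t|\le\delta\kappa^{t-T}+O(\eta)$$
for a constant $\kappa<1$.

The pair $(\log H,\Gamma)$ thus follows the Euler scheme for (7) with step $\eta$, with errors summing to $O(\delta^2+\eta)$. By the discrete Grönwall inequality, it stays within $O(\delta+\eta)$ of the solution. In particular it stays in the region just described. Since $\delta$ is arbitrary, (13) follows.

### C.2 Convergence When $E<\gamma_*^2$

Conservation of energy keeps $\theta(\tau)$ away from $\pi/4$, so the solution exists for all $\tau\ge0$. The function $\Gamma$ is decreasing and bounded. Hence $\theta$ is eventually monotone and $\int\sin^2\theta\,d\tau<\infty$. It follows that $\theta\to0$ and $\Gamma\to-\sqrt E$.

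It remains to control GD near $\zeta=\pm1$. Put $R=\rho-1$. From (3),
$$R'=(1+R)(1-sR)^2-1+4smq^2+O(\eta^2(R^2+q^2)).$$
Substitute $s=1+\eta\Gamma/2$ and $m=s-1+sR$. For $\hat R=R+R^2/2$ this gives
$$\hat R'=-\hat R\Big[1+\eta\Gamma-2R^2-4q^2+O\big(|R|(\eta+R^2+q^2)\big)\Big]+O(\eta q^2).$$
The imaginary part of $G^2\bar\zeta$ is a polynomial divisible by $q$, so
$$H'=H\big(s^2-m^2+O(\eta^2)\big)\le H\big(1+\eta\Gamma+O(\eta^2)\big).$$

Let $V=|\hat R|+H$. Suppose $V$ is below a small constant and $\Gamma\in[-2\sqrt E,-\sqrt E/2]$. Since $|q|=O(H)$ and $|\omega|=O(V)$,
$$V'\le\big(1-\tfrac14\eta\sqrt E\big)V,\qquad|\Gamma'-\Gamma|=O(\eta V).$$
Thus the total subsequent change in $\Gamma$ is $O(V)$, uniformly in $\eta$.

By (13) with $\tau_1$ large, GD reaches a point near $\pm1$ where both $V$ and $|\Gamma+\sqrt E|$ are as small as we wish. The two conditions above then persist by induction. Hence $\sum_t|\omega_t|<\infty$, and by (2) the factors converge to a global minimum. Its sharpness is $2/\eta+\Gamma_\infty$, where $\Gamma_\infty\to-\sqrt E$ as $\eta\to0$.

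### C.3 Blow-Up When $E>\gamma_*^2$

Put $\Gamma_1=\frac14\sqrt{E-\gamma_*^2}$. The solution of (7) has $\Gamma\ge4\Gamma_1$, so $\theta$ approaches $\pi/4$ in finite time. Given a small $\delta>0$, (13) supplies an iterate with
$$c=\delta/2+o(1),\qquad\Gamma\ge3\Gamma_1,\qquad m=O_\delta(\eta).$$

While $\rho\le10$, the value $\Gamma$ changes by $O(\eta)$ per step. So $\Gamma\ge2\Gamma_1$ for the next $\tau_2/\eta$ steps, where $\tau_2>0$ does not depend on $\delta$. Suppose $\rho\le10$ throughout these steps. Then $s^2-1\ge2\eta\Gamma_1$, and the orbit passes through three stages.

1. While $m<0$, equation (14) gives $m'\ge m+\eta\Gamma_1$. After $O_\delta(1)$ steps we have $m\ge0$, and still $c\in(0,\delta)$.
2. From the next step on, (8) and Lemma A.1(4) give $m\ge\eta\Gamma_1$. By (6), $c$ falls by at least a constant multiple of $\eta$ per step until $c\le0$, and then stays nonpositive. This takes $O(\delta/\eta)$ steps.
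3. With $c\le0$, equation (8) gives $m'\ge m+m^2+\eta\Gamma_1$. So $m$ exceeds $10$ within $O(\eta^{-1/2})$ more steps.

Choosing first $\delta$ and then $\eta$ small makes the total less than $\tau_2/\eta$, a contradiction. Hence some iterate has $\rho>10$ and $s\ge1$.

Whenever $\rho\ge10$ and $s\ge1$, we have $s|\omega|\ge9$, so $s'\ge s$ by (3). If also $\rho\le1/(2\eta)$, then $\eta^2\rho|\omega|\le0.3$, and
$$|\zeta'/\zeta|=|1-s\omega+\eta^2\rho\omega^2|\ge0.7|\omega|-1\ge5.$$
Thus $\rho$ eventually exceeds $1/(2\eta)$. At that step the loss is at least $\frac12(\rho-1)^2>\eta^{-2}/10$. ∎
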